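\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\title{Truthful Fair Division under I.I.D.\ Valuations:\\ Beyond the Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible items, without money, among $n$ agents whose additive values are drawn i.i.d.\ from a bounded continuous distribution. The number of agents is fixed and $m\to\infty$. For this setting, Halpern, Psomas, and Zhang gave dominant-strategy incentive compatible (DSIC) mechanisms that obtain a $0.745$ fraction of the optimal expected welfare, the constant of the i.i.d.\ prophet inequality. They obtain a $1/2$ fraction together with envy-freeness, and they asked whether $0.745$ is tight.

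We show that the best ratio in fact tends to $1$ as $n$ grows. For every $n\ge17$, we give a deterministic DSIC mechanism that is envy-free with high probability and obtains a $1-4/\sqrt n-o(1)$ fraction of the optimal welfare. It uses only the agents' rankings and does not know the distribution. The construction borrows its layout from erasure codes for distributed storage.

Two further results concern any fixed number of agents. For every $n\ge3$, a DSIC mechanism that knows the distribution strictly beats the optimal $n$-draw prophet ratio while being envy-free with high probability. This is known to be impossible for $n=2$. On the other hand, for every $n\ge2$ and uniform values, all DSIC mechanisms lose a positive fraction of the welfare, however many items there are.
\end{abstract}

\section{Introduction}

Truthfulness is a severe requirement when indivisible items are divided without money. With two additive agents, deterministic truthful mechanisms are limited to picking and exchanging~\cite{ABCM}. With more agents, those that are also non-bossy and neutral simply let the agents take turns, each filling a fixed quota~\cite{BM}. We call the latter \emph{picking mechanisms}.

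Halpern, Psomas, and Zhang~\cite{HPZ} showed that picking mechanisms do well on random instances. When values are i.i.d.\ and items are plentiful, each item is in effect offered to the agents one after another. The welfare guarantee is therefore that of the i.i.d.\ prophet inequality: about $0.854$ for two agents, and about $0.745$ for many. For two agents, they proved that no DSIC mechanism has a better guarantee. They left the case of more agents open. Under the weaker requirement of Bayesian incentive compatibility (BIC), they obtained almost all of the optimal welfare.

A picking mechanism loses welfare because an early agent takes an item even when a later agent values it much more. To avoid this, two agents must each be able to restrict what the other may choose. Their choices must then be disjoint for \emph{all} reports, including identical ones, and there are no prices to separate them. We show that this can be arranged at a cost that vanishes as the number of agents grows.

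\subsection{Our Contribution}

We work in the model of~\cite{HPZ}. Values are i.i.d., bounded and continuous, every item must be allocated, and $o(1)$ terms refer to $m\to\infty$ with $n$ and the distribution fixed.

Our main result is a deterministic DSIC mechanism for $n\ge17$ agents that achieves a $1-4/\sqrt n-o(1)$ approximation to welfare and is envy-free with high probability (Theorem~\ref{thm:main}). The mechanism is ordinal, and the same mechanism works for all distributions. For large $n$, it replaces both the $0.745$ guarantee and the envy-free $1/2$ guarantee of~\cite{HPZ} by a ratio close to $1$.

This ratio exceeds $3/4$ once $n>256$. A separate argument covers smaller $n$. Let $\alpha_n\ge0.745$ be the optimal prophet ratio for $n$ i.i.d.\ draws. For every $n\ge3$ there is a small $\eta_n>0$ such that, given the distribution, some DSIC mechanism achieves $\alpha_n+\eta_n-o(1)$ and is envy-free with high probability (Theorem~\ref{thm:three}). Thus $n=2$ is the only case in which the prophet ratio is the best DSIC guarantee.

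Finally, some loss is unavoidable. For every $n\ge2$ and uniform values, no DSIC mechanism has a ratio above $1-4^{-n}/(72n^2)$ (Theorem~\ref{thm:upper}). This is far from matching our mechanism, but it separates DSIC from BIC for every $n$. The proof needs no characterization of truthful mechanisms.

\subsection{Related Work}

\paragraph{Incentives in Fair Division.}
We use several familiar devices. Quotas that link many independent decisions are due to Jackson and Sonnenschein~\cite{JS}, who used them for Bayesian incentives. Withholding resources as a substitute for payments appears in the work of Cole, Gkatzelis, and Goel~\cite{CGG}. Ignoring one agent's report so that she can absorb the surplus is a known way to balance budgets~\cite{Fal}. Our upper bound follows the spirit of the classical conflict between efficiency, dominant strategies, and budget balance~\cite{GL,Wal}.

\paragraph{Asymptotic Fair Division.}
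Dickerson et al.~\cite{DGKPS} showed that maximizing welfare is envy-free with high probability when there are enough items. Garg, Narayan, and Shen~\cite{GNS} obtain envy-freeness with high probability from a mechanism that is truthful in expectation. The closest work to ours is~\cite{HPZ}, whose DSIC welfare guarantees are, to our knowledge, the best previously known in this model. Halpern, Manohara, and Psomas~\cite{HMP} later extended the prophet viewpoint to egalitarian welfare, with a tight limiting ratio of about $0.7059$. Their upper bound concerns agents who are served one at a time, so it does not apply to our mechanisms.

\paragraph{Codes for Distributed Storage.}
In an optimal-access array code, any one erased column can be rebuilt from a small fraction of the rows of the other columns~\cite{TWB,YB}. We index blocks of items in the way that Ye and Barg~\cite{YB} index rows, and Lemma~\ref{lem:rival} is a combinatorial analogue of their repair step. No result from coding theory is needed in the proofs.

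\section{Model}

There are $n$ agents and $m$ items. Agent $i$ has value $v_{ij}\ge0$ for item $j$, and $v_i(S)=\sum_{j\in S}v_{ij}$. A mechanism maps bids $b_1,\dots,b_n\in\mathbb R_{\ge0}^m$ to a partition $(A_1,\dots,A_n)$ of the items. It is \emph{DSIC} if
\[
v_i(A_i(v_i,b_{-i}))\ge v_i(A_i(b_i,b_{-i}))\qquad\text{for all } i,\ v_i,\ b_i,\ b_{-i}.
\]
This holds whenever each agent receives a bundle of maximum bid value from a menu that depends only on the other agents' bids. We write $\rank_i(j)$ for the position of $j$ when the items are sorted by decreasing $b_{ij}$, with ties broken by index. A mechanism is \emph{ordinal} if it depends only on these ranks.

Values are drawn i.i.d.\ from a distribution $\D$ with CDF $F$. As in~\cite{HPZ}, $\D$ is \emph{valid} if it is nonnegative, bounded, and continuous. Unless stated otherwise, we scale it to $[0,1]$. Let $\mu$ be its mean and $W_t$ the expected maximum of $t$ draws. The optimal expected welfare is $mW_n$. A mechanism is an \emph{$\alpha$-approximation} if $\E[\sum_i v_i(A_i)]\ge\alpha mW_n$ under truthful bids. An allocation is \emph{envy-free} if $v_i(A_i)\ge v_i(A_k)$ for all $i,k$. ``With high probability'' means with probability tending to $1$ as $m\to\infty$.

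\section{DSIC Mechanisms}

\subsection{An Upper Bound for Every $n$}

We first show that many items alone do not remove the cost of dominant strategies.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $m\ge1$, and let $\D$ be uniform on $[0,1]$. No DSIC mechanism has an approximation ratio above $1-4^{-n}/(72n^2)$.
\end{theorem}

We perturb the joint distribution of an item's values while keeping any $n-1$ of them independent and uniform. Each agent can then be regarded as the only one whose values changed. If the mechanism is nearly efficient, truthfulness forces it to give \emph{each} agent nearly the whole increase in optimal welfare, which is impossible.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $c=\frac{n-1}{n+1}2^{-n}$ and $\lambda=c/(2n^2)$. Let $\sigma(u)=1$ for $u<1/2$ and $\sigma(u)=-1$ otherwise, so that $\phi(u)=\int_0^u\sigma=\min\{u,1-u\}$. Let $Q$ have density $1-\lambda\prod_i\sigma(u_i)$ on $[0,1]^n$. Under $Q$, any $n-1$ coordinates are independent and uniform. The maximum has CDF $u^n-\lambda\phi(u)^n$, so its expectation is $W_n+\Lambda$, where $\Lambda=\lambda2^{-n}/(n+1)$.

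Draw a uniform profile $v$. For each $i$ and $j$, define $v'_{ij}$ by
\[
v'_{ij}-\lambda\,\phi(v'_{ij})\prod_{k\ne i}\sigma(v_{kj})=v_{ij}.
\]
The left side is the conditional CDF of coordinate $i$ under $Q$. Hence, for each $i$, the items in the profile $(v_i',v_{-i})$ are i.i.d.\ from $Q$. The changes $d_{ij}=v'_{ij}-v_{ij}$ satisfy $|d_{ij}|\le\lambda/2$.

Let $x_{ij}$ indicate that $i$ receives $j$ at $v$, and write the expected welfare as $m(W_n-\varepsilon)$. An agent with values $v_i'$ can bid $v_i$, so her utility at $(v_i',v_{-i})$ is at least $\sum_jv'_{ij}x_{ij}$. Take expectations and sum over $i$. For a uniformly random item $j$, this gives
\begin{equation}\label{eq:ic}
W_n+\Lambda\ \ge\ W_n-\varepsilon+\E\Big[\sum_i d_{ij}x_{ij}\Big].
\end{equation}

Let $\Xi$ be the sum over $i$ of the change in $\max_kv_{kj}$ when $v_{ij}$ alone is replaced by $v'_{ij}$. Then $\E[\Xi]=n\Lambda$. Suppose that the highest value for $j$, held by $i^*$, exceeds the second highest by more than $\lambda$. Then $\Xi=d_{i^*j}$, and
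\[
\sum_id_{ij}x_{ij}\ge\Xi-\lambda(1-x_{i^*j}).
\]
The subtracted term is at most the welfare lost on $j$. The gap between the top two values has the $\mathrm{Beta}(1,n)$ distribution, so the remaining case has probability at most $n\lambda$. In that case $\sum_id_{ij}x_{ij}\ge-\lambda/2\ge\Xi-n\lambda$.

The last term of~\eqref{eq:ic} is therefore at least $n\Lambda-\varepsilon-n^2\lambda^2$, and
\[
2\varepsilon\ge(n-1)\Lambda-n^2\lambda^2=\frac{c^2}{4n^2}.
\]
The theorem follows because $c\ge2^{-n}/3$ and $W_n<1$.
\end{proof}

\subsection{Many Agents}

Our main theorem shows that the loss vanishes as $n$ grows. It even approximates the surplus over $m\mu$, the expected welfare of an allocation that ignores the bids.

\begin{theorem}\label{thm:main}
For every $n\ge17$ there is a deterministic, ordinal, DSIC mechanism that, for every valid $\D$, is envy-free with high probability and has expected welfare at least
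\begin{equation}\label{eq:main}
\Big(\mu+\Big(1-\frac4{\sqrt n}\Big)(W_n-\mu)-o(1)\Big)m.
\end{equation}
In particular, it is a $1-4/\sqrt n-o(1)$ approximation.
\end{theorem}

The starting point is to classify the items, for each agent $i$, by how highly the \emph{other} agents rank them. In each class, $i$ gets a quota slightly below the number of items that she is expected to rank above everyone else. On a typical profile she fills her quotas with such items, and no two agents collide.

On an atypical profile she may fill a quota with items that another agent also takes. We can give her an empty menu when the others' reports are atypical, but this test cannot look at her own report. If two agents $i$ and $k$ are correlated only with each other, both pass it.

To handle this, we make each agent $k$ sit out on a small share of the items. On that share, $k$'s report does not affect $i$'s classes. So if $k$ passes the test, $i$ has enough good items there. We also make $i$ leave a small part of her quotas unused, and give her some freedom over which part. The freedom is designed so that she can always trade a poor item contested by $k$ for a good item on which $k$ sits out. The same unused quota protects against many agents $k$ at once, which keeps it small.

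\paragraph{The Mechanism.}
Agent $n$ is the \emph{sink}, and her bid is ignored. The agents in $P=[n-1]$ are \emph{pickers}. Let $N=n-1$, let $r$ be the integer nearest to $\sqrt{N/3}$, and split $P$ into $g=\lceil N/r\rceil$ nonempty groups of size at most $r$.

A \emph{row} $a$ is a choice of one picker from each group. The chosen pickers \emph{sit out} in $a$, and the other $s=N-g$ pickers \emph{play} in $a$. For $n\ge17$ we have $r\ge2$ and $s\ge7$. We write $a[k]$ for the row obtained from $a$ by making $k$ the chosen member of her group. Each row is assigned its own fixed set of $B$ items, where $B$ is $m$ divided by the number of rows, rounded down.

Let $L=\lceil\log m\rceil+2$ and $\Delta=m^{2/3}$. The \emph{level} of item $j$ for picker $i$ is
\[
y_{ij}=\lceil L\cdot\rank_i(j)/m\rceil\in[L].
\]
Smaller levels are better. Suppose that $i$ plays in $a$ and that $j$ is an item of $a$. The \emph{bar} and the set of \emph{rivals} of $j$ for $i$ are
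\[
\ell_i(j)=\min_{k\ne i}y_{kj},\qquad
C_i(j)=\{k>i: y_{kj}=\ell_i(j)\}\cup\{k<i: y_{kj}\le2\ell_i(j)\},
\]
where $k$ ranges over the players of $a$. We say that $i$ \emph{wins} $j$ if $y_{ij}<\ell_i(j)$. The \emph{class} of $j$ for $i$ is $(a,\ell_i(j),C_i(j))$. It does not depend on $i$'s bid.

Let $p_i(a,\ell,C)$ be the probability of bar $\ell$ and rival set $C$ when the levels of the players of $a$ are independent and uniform on $[L]$. For $2\le\ell\le L-1$, give class $(a,\ell,C)$
\[
q_i(a,\ell,C)=\max\Big\{0,\ \Big\lfloor B\,p_i(a,\ell,C)\frac{\ell-1}{L}-2\Delta\Big\rfloor\Big\}
\]
\emph{slots}. Also define
\[
w_\ell=\frac{\ell-1}{L}\sum_Cp_i(a,\ell,C),\qquad
\tau_\ell=(r-1)\Big(\frac1{s-1}+\frac{\ell+1}{L-\ell}\Big),\qquad
R_\ell=\lceil\tau_\ell Bw_\ell\rceil.
\]
Here $w_\ell$ is the probability of facing bar $\ell$ and winning. It does not depend on $i$ or $a$.

For each such $\ell$, picker $i$ owes a \emph{tax} of $R_\ell$ slots in every row in which she plays. An empty slot of class $(a,\ell,C)$ can pay one unit of this tax, either in row $a$ or in a row $a[k]$ with $k\in C$. A set of items with bar $\ell$ is \emph{$\ell$-feasible} for $i$ if its items can be placed in distinct slots of their own classes so that the empty slots can pay all her taxes for bar $\ell$. The empty set is always declared $\ell$-feasible.

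\begin{definition}[Taxed-Quota mechanism]
A picker $i$ is \emph{admitted} if, for every row $a$ and every $E\subseteq[L]^{P\setminus\{i\}}$,
\[
\Big|\,\#\{j\text{ in }a:(y_{kj})_{k\in P\setminus\{i\}}\in E\}-B\,\frac{|E|}{L^{N-1}}\Big|\le\Delta.
\]
For each $2\le\ell\le L-1$, an admitted picker $i$ receives an $\ell$-feasible set $S$ of maximum bid value. Ties are broken by maximizing $\sum_{j\in S}(m+1-\rank_i(j))$. Other pickers receive nothing. All remaining items go to the sink.
\end{definition}

\paragraph{Feasibility and Incentives.}
We must show that no item is given to two pickers. The next two lemmas hold for arbitrary bids. Both use the fact that, by the tie-breaking rule, an item of a chosen set cannot be feasibly replaced by an unchosen item of smaller level.

\begin{lemma}\label{lem:rival}
If $i$ receives $j$ and some rival $k\in C_i(j)$ is admitted, then $i$ wins $j$.
\end{lemma}

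\begin{proof}
Let $j$ have class $(a',\ell,C)$, and let $a=a'[k]$. Picker $i$ plays in $a$, so she owes $R_\ell$ slots there. Fix a placement of her items with bar $\ell$ and a payment of the corresponding taxes. Call one of her slots with bar $\ell$ \emph{exposed} if $k$ is a rival in its class and its row $a''$ satisfies $a''[k]=a$. The slot holding $j$ is exposed.

\textbf{There are at most $R_\ell$ exposed slots.}
They lie in at most $r-1$ rows. Fix one of these rows. Represent uniform levels of the $s-1$ players other than $i$ as $\lceil LU_{k'}\rceil$, with independent uniform $U_{k'}\in[0,1]$. Condition on $\min_{k'}U_{k'}=x\in(\frac{\ell-1}L,\frac\ell L]$. With probability $1/(s-1)$, the minimum is attained by $k$. Otherwise $U_k$ is uniform on $(x,1)$. A rival has level at most $2\ell$, so $k$ is a rival with conditional probability at most
\[
\frac1{s-1}+\frac{2\ell/L-x}{1-x}\le\frac1{s-1}+\frac{\ell+1}{L-\ell}=\frac{\tau_\ell}{r-1}.
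\]
The row therefore contains at most $Bw_\ell\tau_\ell/(r-1)$ exposed slots, as required.

\textbf{Some paying slot lies in a row where $k$ sits out.}
One exposed slot holds $j$. Hence one of the $R_\ell$ slots that pay in row $a$ is not exposed. Let its class be $(a'',\ell,C'')$. If $a''=a$, then $k$ sits out in $a''$. Otherwise $a=a''[k']$ for some $k'\in C''$, and $k'\ne k$ because the slot is not exposed. Both $k$ and $k'$ sit out in $a$, so they belong to different groups. Thus $a''$ agrees with $a$ on the group of $k$, and again $k$ sits out in $a''$.

\textbf{The exchange.}
Whether an item lies in class $(a'',\ell,C'')$ and is won by $i$ does not depend on $k$'s levels. Since $k$ is admitted, the number of such items is at least
\[
B\,p_i(a'',\ell,C'')\frac{\ell-1}L-\Delta\ \ge\ q_i(a'',\ell,C'').
\]
One slot of this class is empty, so $i$ has not chosen one of these items, say $j'$. Put $j'$ in the paying slot, remove $j$, and let the slot of $j$ pay in row $a=a'[k]$ instead. The resulting set is $\ell$-feasible. Therefore $y_{ij}\le y_{ij'}<\ell$.
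\end{proof}

Two agents might still collide on an item for which neither is a rival of the other. The asymmetric definition of rivals prevents this, through the following bound.

\begin{lemma}\label{lem:double}
Let $i<k$ be admitted. If $i$ receives an item $j$ from a row in which $k$ plays, then $y_{ij}\le2\ell_i(j)$.
\end{lemma}

\begin{proof}
Let $j$ have class $(a,\ell,C)$. By Lemma~\ref{lem:rival} we may assume $k\notin C$. We may also assume $2\ell\le L$. Let $E$ be the event that the players of $a$ other than $i$ and $k$, taken by themselves, produce bar $\ell$ and rival set $C$ for $i$. Let $\pi$ be its probability under uniform levels. The class consists of the items of $a$ that satisfy $E$ and have level above $\ell$ for $k$. In particular, $p_i(a,\ell,C)\le\pi$.

Since $k$ is admitted, at least $2B\pi\ell/L-\Delta$ items of $a$ satisfy $E$ and have level at most $2\ell$ for $i$. Since $i$ is admitted, at most $B\pi\ell/L+\Delta$ items of $a$ satisfy $E$ and have level at most $\ell$ for $k$. The class thus contains at least
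\[
B\pi\ell/L-2\Delta\ge q_i(a,\ell,C)
\]
items of level at most $2\ell$ for $i$. If $y_{ij}>2\ell$, one of them is unchosen and can replace $j$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:dsic}
Taxed-Quota outputs an allocation on every bid profile. It is DSIC and ordinal.
\end{proposition}

\begin{proof}
Suppose that pickers $i<k$ both receive $j$. Both are admitted and play in the row of $j$. By Lemma~\ref{lem:double}, $y_{ij}$ is at most twice the level of every player of this row. Hence $y_{ij}\le2\ell_k(j)$, so $i\in C_k(j)$. By Lemma~\ref{lem:rival}, $k$ wins $j$. Then $\ell_i(j)=y_{kj}$, so $k\in C_i(j)$. By Lemma~\ref{lem:rival} again, $i$ wins $j$. This gives $y_{ij}<y_{kj}<y_{ij}$, a contradiction.

A picker's admission and feasible sets depend only on the other bids. Her choices for different bars concern disjoint sets of items, and the sink's bid is ignored. The mechanism is therefore DSIC.

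Finally, the $\ell$-feasible sets are the independent sets of a matroid. This is trivial if the taxes cannot be paid. Otherwise, the sets of slots whose complement can pay the taxes form the dual of a transversal matroid. The sets of items that can be matched to such a set of slots form an induced matroid (see~\cite{Oxl} for both constructions). The chosen set is thus found greedily in order of rank, so the mechanism is ordinal.
\end{proof}

\paragraph{Welfare.}
Call $\Gamma_i(S)=\sum_{j\in S}(v_{ij}-\mu)$ the \emph{gain} of agent $i$ from $S$. The welfare of an allocation is $m\mu+\sum_i\Gamma_i(A_i)$. Let $(X_i)_{i\in P}$ be independent draws from $\D$, and put $U_i=1-F(X_i)$ and $z_i=\lceil LU_i\rceil$. The following routine estimate is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
Under truthful bids, the following holds with high probability. For every row $a$, picker $i$, and $E\subseteq[L]^P$, the set $J$ of items of $a$ with level vector in $E$ satisfies
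\[
\big||J|-B\Pr[z\in E]\big|\le\Delta
\quad\text{and}\quad
\big|\Gamma_i(J)-B\,\E[(X_i-\mu)\mathbf 1\{z\in E\}]\big|\le\Delta.
\]
\end{lemma}

\begin{proposition}\label{prop:welfare}
For $n\ge17$ and every valid $\D$, the expected welfare of Taxed-Quota is at least~\eqref{eq:main}.
\end{proposition}

\begin{proof}
The sink's bundle is independent of her values, so her expected gain is zero. We bound the pickers' gains on the event of Lemma~\ref{lem:regular}, whose failure costs $o(m)$ in expectation. On this event all pickers are admitted. Constants in $O(\cdot)$ depend only on $n$.

Define $G(x)=\E[X_i\mid U_i\le x]-\mu$. This function is bounded, continuous, nonnegative, and nonincreasing on $(0,1]$. Write $G_\ell=G((\ell-1)/L)$.

\textbf{One picker and one bar.}
Suppose that $i$ plays in $\rho_i$ rows, and let $S$ be her chosen set for bar $\ell$. We claim that
\begin{equation}\label{eq:onebar}
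\Gamma_i(S)\ge\rho_iBw_\ell(1-\tau_\ell)^+G_\ell-O(\Delta).
\end{equation}
Each row $a$ in which she plays has $Q_a=Bw_\ell-O(\Delta)$ slots with bar $\ell$. In each class she wins at least as many items as there are slots, and at most $O(\Delta)$ more. She can therefore fill all $Q_a$ slots with a set $J_a$ of items that she wins, and $\Gamma_i(J_a)\ge Q_aG_\ell-O(\Delta)$.

Suppose first that $Q_a\ge R_\ell$ in all these rows. Remove the $R_\ell$ least valuable items from each $J_a$, and let the vacated slots pay in their own row. The remaining items form an $\ell$-feasible set $S_0$. The removal does not lower the average gain in any row, so
\[
\Gamma_i(S_0)\ge\sum_a(Q_a-R_\ell)G_\ell-O(\Delta).
\]
No $\ell$-feasible set has more than $\sum_a(Q_a-R_\ell)=|S_0|$ items. Thus $|S|\le|S_0|$ and $v_i(S)\ge v_i(S_0)$. It follows that $\Gamma_i(S)\ge\Gamma_i(S_0)$, which gives~\eqref{eq:onebar}.

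If instead $Q_a<R_\ell$ in some row, then $R_\ell\ge Bw_\ell-O(\Delta)$. In this case both $|S|$ and $Bw_\ell(1-\tau_\ell)^+$ are $O(\Delta)$, and~\eqref{eq:onebar} again holds.

\textbf{Summing the gains.}
We have $\sum_i\rho_iB=sm-O(1)$ and $L\Delta=o(m)$. The total gain divided by $m$ is therefore at least $\sum_\ell s\,w_\ell(1-\tau_\ell)^+G_\ell-o(1)$. The minimum of $s-1$ uniform variables has density $(s-1)(1-x)^{s-2}$. By dominated convergence, the sum tends to
\[
\int_0^1s(s-1)x(1-x)^{s-2}\,(1-\tau(x))^+G(x)\,dx,
\qquad \tau(x)=(r-1)\Big(\frac1{s-1}+\frac x{1-x}\Big).
\]
This equals $\E[(1-\tau(Y))^+G(Y)]$, where $Y\sim\mathrm{Beta}(2,s-1)$ is the second smallest of $s$ uniform variables. Both factors are nonincreasing in $Y$. By Chebyshev's association inequality, the expectation is at least $(1-\E[\tau(Y)])\,\E[G(Y)]$.

Since $\E[Y/(1-Y)]=2/(s-2)$, we have $\E[\tau(Y)]\le3(r-1)/(s-2)$. Given $Y$, the smallest of the $s$ variables is uniform on $[0,Y]$, so $\E[G(Y)]=W_s-\mu$. Moreover, $W_t=\int_0^1(1-F(x)^t)\,dx$ is concave in $t$ and $W_1=\mu$. Hence $W_s-\mu\ge\frac{s-1}{N}(W_n-\mu)$.

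\textbf{The parameters.}
Our choice of $r$ and $g$ gives
\[
g+3r-1<\frac Nr+3r=2\sqrt{3N}+\frac{3(r-\sqrt{N/3})^2}{r}<2\sqrt{3N}+1\le\frac{4N}{\sqrt n}.
\]
The last step uses $N\ge16$ and $\sqrt{17/16}\,(2\sqrt3+1/4)<4$. Consequently,
\[
\Big(1-\frac{3(r-1)}{s-2}\Big)\frac{s-2}{N}=1-\frac{g+3r-1}{N}\ge1-\frac4{\sqrt n}>0.
\]
The expected gain is thus at least $\big((1-4/\sqrt n)(W_n-\mu)-o(1)\big)m$.
\end{proof}

\paragraph{Incorporating Fairness.}
Taxed-Quota treats the agents unequally, and the sink in particular. A standard symmetrization removes this problem, for any mechanism that does better than ignoring the bids.

\begin{lemma}\label{lem:fair}
Let $n\ge2$. Every DSIC mechanism $M$ can be transformed, without knowledge of $\D$, into a DSIC mechanism $M'$ with the following property. If $M$ has expected welfare at least $(w-o(1))m$ under a valid $\D$, for a constant $w>\mu$, then so does $M'$, and $M'$ is envy-free with high probability. If $M$ is ordinal, so is $M'$.
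\end{lemma}

\begin{proof}
Form blocks of $\lfloor\sqrt m\rfloor$ items, taking the largest possible number of blocks that is divisible by $n!$. Give the $O(\sqrt m)$ leftover items to agent $n$. Run $M$ separately on each block, using each of the $n!$ assignments of agents to roles equally often. By additivity, $M'$ is DSIC. It inherits ordinality and the welfare bound.

Let $m'=m-O(\sqrt m)$ be the number of items in blocks. By symmetry, all agents have the same expected value $u\ge(w-o(1))m/n$ for what they receive from the blocks. Also by symmetry, each has expected value $(m'\mu-u)/(n-1)$ for what any given other agent receives from the blocks. The difference is
\[
\frac{nu-m'\mu}{n-1}\ge\frac{(w-\mu-o(1))m}{n-1}.
\]
The realized difference is a sum of $O(\sqrt m)$ independent terms in $[-\sqrt m,\sqrt m]$. By Hoeffding's inequality, it exceeds half its mean with probability $1-e^{-\Omega(\sqrt m)}$. This margin outweighs the leftover items. A union bound over pairs of agents completes the proof.
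\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A valid distribution has $W_n>\mu$. Apply Lemma~\ref{lem:fair} to Taxed-Quota, using Propositions~\ref{prop:dsic} and~\ref{prop:welfare}.
\end{proof}

\subsection{Three or More Agents}

Theorem~\ref{thm:main} overtakes picking mechanisms only when $n$ is large. We now show that three agents already suffice to beat their guarantee.

\paragraph{Preliminaries on Prophet Inequalities.}
For $X\sim\D$, let $V_0=0$ and $V_{t+1}=\E[\max\{X,V_t\}]$. Then $V_t$ is the value of optimal stopping with $t$ draws. Let $\alpha_n$ be the largest constant such that $V_n\ge\alpha_nW_n$ for every nonnegative distribution with finite mean. We use two known results.

\begin{fact}[\cite{HK,CFHOV}]\label{fact:hk}
For every $n\ge2$, we have $0.745\le\alpha_n<10/11$.
\end{fact}

\begin{fact}[{\cite[Lemma 3.6 and Proposition 3.8]{HPZ}}]\label{fact:pick}
For every valid $\D$ and $t\ge2$, there is a picking mechanism for $t$ agents with expected welfare $(V_t-o(1))m$. In it, each agent in turn takes a fixed number of her favorite remaining items, and the last agent receives the rest.
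\end{fact}

For two agents, $\alpha_2=(2+\sqrt2)/4$ is the best possible DSIC guarantee~\cite{HPZ}. This fails for every larger $n$.

\begin{theorem}\label{thm:three}
For every $n\ge3$ there is $\eta_n>0$ such that, for every valid $\D$, some deterministic DSIC mechanism (depending on $\D$) is envy-free with high probability and achieves an $\alpha_n+\eta_n-o(1)$ approximation to welfare.
\end{theorem}

Picking already suffices unless $\D$ is nearly a worst case for the prophet inequality. Such a distribution owes a constant share of its welfare to rare, very large values. We let agent~2 claim these items from agent~1, at the price of giving up many items from a small reserve. A third agent absorbs whatever is left. The proof is in Appendix~\ref{app:three}.

\section{Discussion}

With i.i.d.\ values and enough items, the welfare cost of requiring both dominant strategies and envy-freeness vanishes as the number of agents grows. Several questions remain.

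\paragraph{The Rate of Convergence.}
The optimal worst-case loss lies between $2^{-O(n)}$ and $4/\sqrt n$. Our rate balances the share of agents who sit out, about $1/r$, against the tax, about $3r/n$. We do not know whether a polynomial loss is necessary. The exact ratio for three agents is also open, and our constant $\eta_3$ is tiny.

\paragraph{The Number of Items.}
The admission test examines the joint levels of $n-2$ agents, and the symmetrization uses $n!$ assignments. Our analysis therefore needs $m$ to be at least exponential in $n$, whereas the error terms for picking mechanisms in~\cite{HPZ} are polynomial in $n$. It would be useful to obtain Theorem~\ref{thm:main} with polynomially many items.

\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Let $U_{ij}=1-F(v_{ij})$ and $z_{ij}=\lceil LU_{ij}\rceil$. The $U_{ij}$ are independent and uniform. Almost surely, $\rank_i(j)/m$ is the empirical CDF of $(U_{ij'})_{j'}$ evaluated at $U_{ij}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with high probability
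\[
|\rank_i(j)/m-U_{ij}|\le\sqrt{(\log m)/m}\qquad\text{for all }i,j.
\]
On this event, $y_{ij}\ne z_{ij}$ only if $\rank_i(j)/m$ is within this distance of a multiple of $1/L$. So the vectors $(y_{ij})_{i\in P}$ and $(z_{ij})_{i\in P}$ differ for only $O(L\sqrt{m\log m})$ items.

Fix a row and a vector in $[L]^P$, and consider the items of the row with this $z$-vector. Their number, and their gain for each picker, are sums of $B\le m$ independent terms, each confined to an interval of length $1$. By Hoeffding's inequality, each sum is within $\sqrt{m\log m}$ of its mean with probability at least $1-2/m^2$. There are $O(L^N)$ such sums, so with high probability all these bounds hold.

Summing over the vectors in any set $E$ gives a total error of $O(L^N\sqrt{m\log m})$. Since $L=O(\log m)$ and $N$ is fixed, this is below $\Delta=m^{2/3}$ for large $m$. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

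Rescale $\D$ so that $W_n=1$. Values remain bounded, and $o(\cdot)$ terms may depend on $\D$. Set
\[
h_0=\frac1{22n},\quad \delta=\frac1{44n^2},\quad \gamma=\frac{\delta h_0}{16},\quad
K=\Big\lceil\frac4{\gamma h_0}\Big\rceil,\quad p=\frac\gamma{2K},\quad \eta=\eta_n=\frac{\gamma p}2.
\]
Note that $V_n\ge V_2>\mu$. If $V_n\ge\alpha_n+\eta$, the theorem follows from Fact~\ref{fact:pick} and Lemma~\ref{lem:fair}. Assume from now on that $V_n<\alpha_n+\eta$. We will construct a DSIC mechanism with expected welfare at least $(V_n+\gamma-o(1))m$. Since $V_n+\gamma\ge\alpha_n+\eta$, Lemma~\ref{lem:fair} then completes the proof.

\medskip\noindent\textbf{The shape of the distribution.}
Write
\[
\bar F=1-F,\qquad V=V_{n-1},\qquad h=V_n-V=\int_V^\infty\bar F.
\]
We have $1=W_n\le V+nh=V_n+(n-1)h$, and $V_n<21/22$ by Fact~\ref{fact:hk}. Hence $h_0\le h\le\mu\le V\le1$. Define
\[
I_1=\int_0^V(2\delta-\bar F)^+,\qquad I_2=\int_V^\infty\bar F^2,
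\]
and note that $I_1\le2\delta\le h$. We claim that $I_1+I_2<2\eta$.

For $0<\varepsilon<2\delta$, let $\widetilde X$ be the nonnegative variable with
\[
\Pr[\widetilde X>x]=
\begin{cases}
\max\{\bar F(x),2\delta\} & 0\le x<V,\\
\varepsilon & V\le x<V+(h-I_1)/\varepsilon,\\
0 & x\ge V+(h-I_1)/\varepsilon.
\end{cases}
\]
For $0\le x\le V$,
\[
\E[\max\{\widetilde X,x\}]=\E[\max\{X,x\}]-\int_0^x(2\delta-\bar F)^+.
\]
By induction, the stopping values of $\widetilde X$ satisfy $\widetilde V_t\le V_t$ for $t\le n-1$. It follows that $\widetilde V_n\le V_n-I_1$.

Let $\psi(u)=1-(1-u)^n$, so that $\int_0^\infty\psi(\bar F)=1$. On $[0,2\delta]$ we have $\psi'\ge n-2\delta n^2\ge n-1/2$. On $[0,1]$ we have $nu\ge\psi(u)+u^2$. Thus the expected maximum $\widetilde W_n$ of $n$ copies of $\widetilde X$ satisfies
\[
\lim_{\varepsilon\to0}\widetilde W_n\ \ge\ \int_0^V\psi(\bar F)+\Big(n-\frac12\Big)I_1+n(h-I_1)\ \ge\ 1+I_2-\frac{I_1}2.
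\]
The prophet inequality for $\widetilde X$ now gives $\alpha_n(1+I_2-I_1/2)<\alpha_n+\eta-I_1$. Since $1/2\le\alpha_n\le1$, the claim follows.

Put $\xi=V-h/2\ge h_0/2$. If $\bar F(\xi)<\delta$, then $I_1\ge\delta h/2>2\eta$, a contradiction. So $\bar F(\xi)\ge\delta$.

For $u\in(0,1)$, let $H(u)=\int_0^\infty\min\{\bar F,u\}$ be the contribution of the top $u$-quantile to the mean. By the law of large numbers, the largest $\lfloor ut\rfloor$ of $t$ draws have expected sum $(H(u)-o(1))t$. We have $\min\{\bar F,u\}\ge\bar F-\bar F^2/u$ and $2\eta/\delta\le2\eta/p=\gamma$. Therefore
\begin{equation}\label{eq:tails}
H(p)\ge h-\gamma,\qquad H(\delta)\ge\delta\xi+h-\gamma.
\end{equation}

\medskip\noindent\textbf{The mechanism.}
Designate $m'=\lfloor m/(1+\gamma)\rfloor$ \emph{main} items. The other items, at least $\gamma m'$ of them, form the \emph{reserve}. Let $d=\lfloor p\delta m'\rfloor$. If $d=0$, give everything to agent $n$. Otherwise, note that $Kd$ is at most a $\delta/2$ fraction of the size of the reserve.

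Let $\theta$ be agent~2's $(Kd)$-th highest bid in the reserve, and let $Z$ be the set of main items with $b_{2j}\ge K\theta$. Let $T$ consist of agent~1's top $\lfloor\delta m'\rfloor+\lfloor\gamma m'\rfloor$ main items. Allocate as follows.
\begin{enumerate}
\item If $|Z|\le\gamma m'$, agent~1 receives her top $\lfloor\delta m'\rfloor$ main items outside $Z$. Otherwise she receives nothing.
\item Agent~2 receives her best bundle consisting of $x$ items of $T$ and $K(d-x)$ reserve items, over all $x\in\{0,\dots,d\}$.
\item The main items outside $T$ are divided among agents $2,\dots,n$, in this order, by the mechanism of Fact~\ref{fact:pick}.
\item All remaining items go to agent $n$.
\end{enumerate}

Agent~1's bundle lies in $T\setminus Z$. Suppose that agent~2 takes $j\in T$. Then at least $K$ of her top $Kd$ reserve items are unchosen, and she could take them in place of $j$. Hence $b_{2j}\ge K\theta$, that is, $j\in Z$. The bundles are therefore disjoint.

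Agent~1's menu depends only on $b_2$. Agent~2's menus in steps 2 and 3 depend only on $b_1$ and concern disjoint sets of items. Agents $3,\dots,n-1$ take part only in a picking mechanism. Since $n\ge3$, agent $n$'s bid is never used. The mechanism is thus DSIC.

\medskip\noindent\textbf{Welfare.}
Since $\bar F(\xi)\ge\delta$, with high probability more than a $\delta/2$ fraction of the reserve items have value above $\xi$ for agent~2. In that case $\theta\ge h_0/2$. By Markov's inequality, $\Pr[X\ge Kh_0/2]\le\gamma/2$. So $|Z|\le\gamma m'$ with high probability.

The set $Z$ is independent of agent~1's values, and $T$ is independent of all other agents' values. Up to $o(m)$, the expected contributions of the first three steps are therefore at least
\[
(1-\gamma)H(\delta)m',\qquad \delta H(p)m',\qquad (1-\delta-\gamma)Vm',
\]
where the second bound comes from the option $x=d$. Using~\eqref{eq:tails} and $H(\delta),V\le1$, their sum divided by $m'$ is at least
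\[
\delta\xi+h+\delta h+(1-\delta)V-4\gamma=V_n+\frac{\delta h}2-4\gamma\ge V_n+4\gamma.
\]
Finally, $(V_n+4\gamma)/(1+\gamma)\ge V_n+\gamma$, so the expected welfare is at least $(V_n+\gamma-o(1))m$. \qed

\end{document}
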